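# The Price of an Unknown Link in Latent Distance Estimation for Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random geometric graph places $n$ latent points uniformly on the sphere $\mathbb S^{d-1}$ and joins two of them with a probability given by an unknown link function of their distance. We determine the minimax rate for recovering the distances in terms of the exact regularity $s$ of the link. The rate does not depend on $d\ge3$, and it improves as the link gets rougher. For dense graphs it is, up to logarithms,
$$n^{-\frac1{2s}}\quad(\tfrac12\le s\le1),\qquad n^{-\frac{5-2s}{4s+2}}\quad(\tfrac14\le s\le\tfrac12),\qquad n^{-\frac3{4s+1}}\quad(0<s\le\tfrac14).$$
With a known link the first formula holds for all $s\le1$. So not knowing the link costs a power of $n$ exactly when $s<1/2$. For $s\ne1/4$ our bounds match up to constants, whenever the mean degree exceeds a large multiple of $\log n$. The estimator runs in polynomial time, needs neither monotonicity nor an eigenvalue gap, and adapts to the dimension, the sparsity and the regularity.

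## 1 Introduction

Random geometric graphs explain the edges of a network by hidden positions of its nodes. In Gilbert's model [15], two nodes are adjacent when their distance is below a threshold. In latent space models [18] the threshold is replaced by a link function, which turns distances into connection probabilities. This function is seldom known, and one would like to recover the distances without it.

Araya Valdivia and De Castro [1] did so on the sphere, using the harmonic analysis of [10]. They assume that the link has Sobolev regularity $s$ and that the eigenvalue of the linear harmonics is isolated. Their spectral estimator then has error $n^{-s/(2s+d-1)}$ up to a logarithm, the rate of nonparametric regression on $\mathbb S^{d-1}$. This leaves two questions. How does the optimal rate really depend on $s$? And how much is lost by not knowing the link?

Other work treats regular links or the threshold link. Spectral recovery on the sphere is studied further in [12] and, in high dimension, in [22]. Graph distances are used in [2]. For dense threshold graphs in the plane, [9] reaches relative error $\sqrt{\log n/n}$. The same rate is minimax on the circle for unknown bi-Lipschitz affinities [17]. Unknown manifolds with unknown monotone bi-Lipschitz links are treated in [13, 19], with error $n^{-2/(D+5)}$ up to logarithms in dimension $D$. In the related problem of estimating shifts, singularities of a known signal give rates faster than $n^{-1/2}$ [20]. For an unknown signal the rate $n^{-1/2}$ is available [14], and [3, Sec. 6.5] suggests that it is not optimal when the signal has jumps.

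We answer both questions for links of exact regularity $s$. Roughness helps, because a small displacement of a point then changes its connection probabilities more. However, the graph reveals the link only down to a certain scale $h_*$. While the attainable accuracy is coarser than $h_*$, the unknown link costs only a constant factor. Beyond that point there are two further regimes. If $s>1/4$, it is optimal to estimate the link at scale $h_*$ and regress on the estimate. If $s<1/4$, the optimal procedure uses scales at which the link cannot be estimated, by correlating pairs of edges whose lengths nearly coincide.

Several ingredients have precedents. Refining a crude embedding on fresh vertices follows [17]. Our initialization applies the eigenvector step of [1] to a neighborhood similarity kernel [21], estimated by spectral truncation [7]. Second-order statistics, random-sign priors and an elbow at $s=1/4$ are familiar from quadratic functionals [6]. We control distance distributions through the decay of spherical means, as in work on Falconer's problem [23]. Our rigidity lemma is an infinitesimal relative of the Beckman–Quarles theorem [5].

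## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge3$ is fixed, $\sigma$ is the uniform probability on $\mathbb S^{d-1}$, and $\theta(x,z)=\arccos\langle x,z\rangle$. The distance from a fixed point to a uniform point has density $p(t)\propto\sin^{d-2}t$. The gradient of $\theta(x,z)$ in $x$ is the unit vector
$$\mathbf e(x,z)=\frac{x\cos\theta(x,z)-z}{\sin\theta(x,z)}.$$
We write $\phi_b(u)=b^{-1}(1-|u|/b)_+$. Given $L\ge1$, put $I_k=[2^{-k}/L,\ \pi-2^{-k}/L]$ for $k=0,1,2$. Unless stated otherwise, $c,C>0$ depend only on $(d,L)$.

### 2.2 Generative model

The points $X_1,\dots,X_n$ are independent with law $\sigma$, and $\theta_{ij}=\theta(X_i,X_j)$. A measurable link $f:[-1,1]\to[0,1]$ defines the graphon $W(x,y)=f(\langle x,y\rangle)$. We work with $F(t)=f(\cos t)$. Given the points, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\rho F(\theta_{ij})$, where $0<\rho\le1$ may depend on $n$. We observe $A$ and estimate $(\theta_{ij})$.

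**Theorem 1 (Informal statement).** *For dense graphs whose link has exact regularity $s$, the minimax error for the latent distances is as follows, up to logarithms.*

| Regularity | Known link | Unknown link |
|---|---|---|
| $1/2\le s\le1$ | $n^{-1/(2s)}$ | $n^{-1/(2s)}$ |
| $1/4\le s\le1/2$ | $n^{-1/(2s)}$ | $n^{-(5-2s)/(4s+2)}$ |
| $0<s\le1/4$ | $n^{-1/(2s)}$ | $n^{-3/(4s+1)}$ |

### 2.3 Graphon eigensystem and spherical means

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, let $d_k$ be its dimension, and let $P_k$ be the associated Gegenbauer polynomial, with $P_k(1)=1$. Write $M_tg(x)$ for the average of $g$ over $\{z:\theta(x,z)=t\}$. Then $M_t$ acts on $\mathcal H_k$ as $P_k(\cos t)$, and the graphon acts as $\lambda_k^*=\int F(t)P_k(\cos t)p(t)\,dt$; see [8].

Let $U$ be a coordinate of a uniform point of $\mathbb S^{d-2}$. Laplace's formula (Appendix E) gives
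$$|P_k(\cos t)|\le\mathbb E\big(1-(1-U^2)\sin^2t\big)^{k/2}.\tag{1}$$
Since $\mathbb P(1-U^2\le u)\le C\sqrt u$, this is at most $C(1+k)^{-1/2}$ on $I_2$. Define Sobolev norms by $\|g\|_{(r)}^2=\sum_k(1+k)^{2r}\|g_k\|_2^2$, where $g_k$ is the component of $g$ in $\mathcal H_k$. Then
$$\|M_tg\|_{(r+1/2)}\le C\|g\|_{(r)},\qquad t\in I_2.\tag{2}$$

### 2.4 Exact regularity condition

Let $\omega_I(u)=\sup_{|t|\le u}\|F(\cdot+t)-F\|_{L^2(I)}$. For $0<s\le1$ consider the conditions

- **(R)** $\omega_{[0,2\pi]}(u)\le Lu^s$ for all $u>0$;
- **(O)** $\|F-F(\pi-\cdot)\|_{L^2(I_0)}\ge1/L$;
- **(E)** $\omega_{I_0}(u)\ge u^s/L$ for $0<u\le1/L$.

Let $\mathcal B_s(L)$ be the set of links satisfying (R) and (O), and let $\mathcal F_s(L)$ be the subset that also satisfies (E).

Condition (R) is Sobolev regularity in Nikolskii's form. Away from the poles it agrees with the weighted notion of [1], up to an arbitrarily small change of $s$. Condition (O) says that $f$ has an odd part; otherwise $X_i$ and $-X_i$ cannot be distinguished. Condition (E) says that $s$ is the true regularity, like the self-similarity conditions used for confidence bands [16].

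Put $N=n\rho/\log n$ and $h_*=(n^2\rho)^{-1/(2s+1)}$, and define
$$r_n=\begin{cases}N^{-1/(2s)}\vee N^{-1/2}h_*^{1-s},&1/4\le s\le1,\\[2pt] N^{-1/(2s)}\vee(Nn^2\rho)^{-1/(4s+1)},&0<s<1/4.\end{cases}\tag{3}$$
In both cases, for $s<1$, the second term is the larger exactly when $h_*>N^{-1/(2s)}$, and then $r_n\le h_*$. Our main results follow. Their proofs are in the appendices.

**Theorem 2 (Upper bound).** *Let $1/L\le s\le1$ and $\alpha\in(0,1)$. There are $C$ and $N_0$, depending only on $(d,L,\alpha)$, such that for $N\ge N_0$ and every $f\in\mathcal F_s(L)$, the output of Algorithm 3 satisfies*
$$\mathbb P\Big(\max_{i<j}|\hat\theta_{ij}-\theta_{ij}|\le Cr_n\Big)\ge1-\alpha .$$

**Theorem 3 (Lower bound).** *Let $0<s\le1$ with $s\neq1/4$. There are $c$, $L_0$ and $N_0$, depending only on $(d,s)$, such that for $L\ge L_0$ and $N\ge N_0$ every estimator satisfies*
$$\sup_{f\in\mathcal F_s(L)}\mathbb P\Big(\max_{i<j}|\hat\theta_{ij}-\theta_{ij}|\ge cr_n\Big)\ge\frac12 .$$
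*For $s=1/4$ the same holds with $r_n/\log n$ in place of $r_n$.*

**Proposition 4 (Benchmarks).** *Let $0<s\le1$. In the sense of Theorems 2 and 3, the minimax rate over $\mathcal F_s(L)$ is $N^{-1/(2s)}$ when the estimator is given $f$. The minimax rate over $\mathcal B_s(L)$, with $f$ unknown, is $N^{-1/2}$.*

If $n\rho=n^\gamma$ with $0<\gamma\le1$, the unknown link therefore costs a power of $n$ exactly when $s<\gamma/2$. The exponents are the same for the normalized Frobenius loss on the Gram matrix used in [1]; see the end of Appendix D.

Here is a heuristic reading of (3). Move one point by $\epsilon$. The oscillations of the link at scale $u$ supply information of order
$$n\rho\,u^{2s}\cdot\min(1,\epsilon/u)^2\cdot\min\big(1,(u/h_*)^{2s+1}\big).$$
The last factor is the fraction of these oscillations that the rest of the graph reveals. The rate $r_n$ is the value of $\epsilon$ at which the maximum over $u$ equals $\log n$.

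## 3 Algorithms

The procedure keeps an estimate $Z_i\in\mathbb S^{d-1}$ for each unused vertex. Each stage uses up some new batches of vertices, chosen independently of the data, to improve the estimates of all the others. The constants $\zeta,c_0,c_1,C_1,C_2,J,\nu_0$ depend on $(d,L,\alpha)$ and are fixed in Appendix C. Undefined quantities, such as averages over empty sets, are given arbitrary fixed values.

**Algorithm 1 (Initialization).** Take a batch $B_0$ of size $m=\lceil n/7\rceil$.

1. Let $\hat W$ be the best rank-$\lceil\sqrt N\rceil$ approximation of $(A_{jl}/\rho)_{j,l\in B_0}$, with entries clipped to $[0,1]$. Put $\hat\Xi_0=m^{-2}\|\hat W\|_F^2$. For $i\notin B_0$ and $l\in B_0$, put $\hat W_{il}=A_{il}/\rho$.
2. For all $i$ and all $j\in B_0$, put $\hat g_{ij}=\big(m^{-1}\sum_{l\in B_0}\hat W_{il}\hat W_{lj}-\hat\Xi_0+\zeta\big)_+$.
3. Let the columns of $\hat V\in\mathbb R^{m\times d}$ be orthonormal eigenvectors of $(\hat g_{jl})_{j,l\in B_0}$ for its 2nd to $(d+1)$-th largest eigenvalues. Denote the rows by $\hat V_j$.
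4. For $i\notin B_0$, let $Z_i$ be the unit vector along $\sum_{j\in B_0}\hat g_{ij}\hat V_j$.

For the refinement, we attach four functions to a candidate link $\Phi$ on $I_2$ and a small bandwidth $b$:
$$\beta=\mathbf 1_{I_1}\cdot(\phi_b'*\Phi),\qquad G=\phi_b*\beta,\qquad w=\phi_b*\beta^2,\qquad H(t)=\int_0^t(\Phi G'+w).\tag{4}$$
For smooth $\Phi$ we have $G\approx\Phi'$ and $H\approx\Phi\Phi'$ inside $I_1$, so step 3a below is close to a least squares gradient step. The form of $H$ makes its linearization have the nonnegative weight $w$ even when $\Phi$ is rough. For $u\in I_2$ we also put
$$\psi(t,u)=\frac1{p(u)}\int_{I_1}\phi_b(t-\xi)\,\phi_b'(\xi-u)\,d\xi,$$
and $\psi(t,u)=0$ otherwise. Note that $|\psi(t,u)|\le Cb^{-2}\mathbf 1_{|t-u|\le2b}$.

**Algorithm 2 (One step, with parameters $\delta,\nu$).** Take five new batches $B_1,\dots,B_5$ of size $m=\lceil n/\nu\rceil$.

1. Replace each $Z_i$ by a uniform point of the cap of radius $\delta/\nu$ around it. Put $t_{ij}=\theta(Z_i,Z_j)$.
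2. Put $h=\delta\vee h_*$ and cut $I_2$ into bins of length between $5h$ and $10h$. On each bin, let $\bar F$ be the average of $A_{jl}/\rho$ over the pairs $(j,l)\in B_1\times B_2$ with $t_{jl}$ in the bin, clipped to $[0,1]$.
3. For each remaining vertex $i$, compute a score $S_i$.
   - **(a) Regression step**, if $s\ge1/4$ or $\delta\ge h_*$. Take $b=\nu^{3/s}h$ and $\Phi=\bar F$ in (4). Put $\tau=(d-1)/(2\int wp)$ and
   $$S_i=\frac1m\sum_{j\in B_5}\Big(\frac{A_{ij}}\rho G(t_{ij})-H(t_{ij})\Big)\mathbf e(Z_i,Z_j).$$
   - **(b) Coincidence step**, otherwise. Take $b=\nu^{3/s}\delta$ and $\tau=c_0b^{2-2s}$. Put
   $$\hat G(t)=\frac1{m^2\rho}\sum_{(j,l)\in B_3\times B_4}A_{jl}\,\psi(t,t_{jl}),\qquad S_i=\frac1m\sum_{j\in B_5}\Big(\frac{A_{ij}}\rho-\bar F(t_{ij})\Big)\hat G(t_{ij})\,\mathbf e(Z_i,Z_j).$$
4. Replace $Z_i$ by the unit vector $Z_i^+$ along $Z_i+\tau S_i$.

**Algorithm 3 (Distance estimation).** Put $\delta_\ell=C_22^\ell r_n$ and $\nu_\ell=\nu_0\ell^2$. Let $\ell_0$ be the least $\ell\ge1$ with $\delta_\ell\ge C_1N^{-c_1}$. Split the vertices into three nearly equal parts. For each part, do the following with all batches drawn from that part.

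1. Run Algorithm 1.
2. For $\ell=\ell_0,\dots,1$, run Algorithm 2 with parameters $(\delta_\ell,\nu_\ell)$ a total of $J$ times.

Every pair $\{i,j\}$ avoids some part. Return $\hat\theta_{ij}=\theta(Z_i,Z_j)$ from the corresponding run.

There are $O(\log N)$ steps, and $G,w,H,\hat G$ are piecewise polynomials with $O(n^2)$ pieces. So the number of arithmetic operations and elementary function evaluations is polynomial in $n$.

### 3.1 Estimation of $d$, $\rho$ and $s$

The edge density gives $\rho$ up to a constant factor, which is enough. The dimension is the size of the second eigenvalue cluster of $\hat g$. The regularity can be read from $\|\beta\|_2$ at a single bandwidth.

**Proposition 5.** *If $d\le L$, the conclusion of Theorem 2 holds for a polynomial-time estimator that uses only $A$, $L$ and $\alpha$.*

## 4 Examples

**Smooth links.** If $f$ is not even and $F$ has a square integrable weak derivative, then $f\in\mathcal F_1(L)$ for some $L$. The error is $O(\sqrt{\log n/(n\rho)})$, even when $\lambda_1^*=0$.

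**Threshold links.** The indicator of a cap, such as the hemisphere used in the experiments of [1], lies in $\mathcal F_{1/2}(L)$ for some $L$. The error is $O(\log n/(n\rho))$.

**Rough links.** The Weierstrass-type series (12) lie in $\mathcal F_s(L)$. For $\rho=1$ and $s=1/3$, the minimax exponent is $13/10$, against $3/2$ for a known link. For $\rho=1$ and $s<1/8$ we have $n^2r_n\to0$. A given distance has another one within $2Cr_n$ of it with probability $O(n^2r_n)$. So with probability $1-\alpha-o(1)$, all but a vanishing fraction of the $\binom n2$ distances receive their exact rank.

## 5 Discussion

The regression rate on $\mathbb S^{d-1}$ does not govern distance estimation. Regularity alone gives the parametric rate, and exact regularity gives (3). A known rough link can give any polynomial accuracy, whereas with an unknown link the minimax exponent stays below $3$.

Three points remain open. At $s=1/4$ our bounds differ by a factor $\log n$. The circle is excluded, because (2) fails there. Finally, both refinement steps use the uniformity of the latent points. We have not optimized constants or run simulations.

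## Appendix A. Regularity of the link

**Lemma 6.** *Assume (R). Let $b\le c$ and $F_b=\phi_b*F$.*

*(a) $\|F-F_b\|_2\le Lb^s$ and $\|F_b'\|_2\le2Lb^{s-1}$.*

*(b) If $\theta\in[0,\pi]$ has density at most $C$, and a random variable $t$ satisfies $|t-\theta|\le Cb$, then $\mathbb E(F(\theta)-F_b(t))^2\le C'b^{2s}$.*

*(c) $\|F_b'\|_{L^2(I_1)}$ is at least $c$ under (O), and at least $cb^{s-1}$ under (E).*

*Proof.* Part (a) follows from Minkowski's inequality, since $\int\phi_b'=0$ and $\|\phi_b'\|_1=2/b$. For (b), combine (a) with $|F_b(t)-F_b(\theta)|\le\int_{|u-\theta|\le Cb}|F_b'|$.

Under (O) we have $1/L\le2Lb^s+\pi\|F_b'\|_{L^2(I_1)}$. Under (E) we have $u^s/L\le2Lb^s+u\|F_b'\|_{L^2(I_1)}$ for $u\le1/(2L)$, and we take $u=(4L^2)^{1/s}b$. This gives (c). ∎

## Appendix B. Spherical means and rigidity

The first lemma shows that distances barely detect a small deformation of the uniform law.

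**Lemma 7.** *Let $X$ be uniform and $\theta(X,Z)\le\delta$. Suppose $Z$ has density $q\le Q$ with respect to $\sigma$.*

*(a) The distance between two independent copies of $Z$ has a density $p_Z$ with $|p_Z/p-1|\le CQ\sqrt\delta$ on $I_2$.*

*(b) If $\Gamma$ is supported in $I_2$, the function $y\mapsto\mathbb E[\Gamma(\theta(y,Z))\mathbf e(y,Z)]$ has $L^2(\sigma)$ norm at most $C\sqrt{Q\delta}\,\|\Gamma\|_1$.*

*Proof.* For smooth $g$, let $Dg(x)$ be the average of $|g(x)-g(y)|$ over the cap $\theta(x,y)\le2\delta$. Integration along geodesics gives $\|Dg\|_2\le2\delta\|\nabla g\|_2$. Averaging the triangle inequality over the $\delta$-cap around $X$ gives $|g(X)-g(Z)|\le C(Dg(X)+Dg(Z))$. Hence $\|q-1\|_{(-1)}\le C\sqrt Q\,\delta$. Since $\|q-1\|_2\le\sqrt Q$, interpolation yields
$$\|q-1\|_{(-r)}\le C\sqrt Q\,\delta^r,\qquad0\le r\le1.$$
Now $p_Z(t)/p(t)=1+\langle q-1,M_t(q-1)\rangle$, so (a) follows from (2) and the case $r=1/4$.

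The function in (b) vanishes when $q=1$. It therefore equals
$$\int\frac{\Gamma(t)p(t)}{\sin t}\Big(y\cos t\;M_t[q-1](y)-M_t[z(q(z)-1)](y)\Big)dt.$$
Multiplication by a coordinate is bounded for each Sobolev norm. So (b) follows from (2) and the case $r=1/2$. ∎

Errors pass from one batch to the next through the following operators on tangent vector fields:
$$K_tv(x)=-(d-1)\operatorname*{avg}_{z:\ \theta(x,z)=t}\ \langle v(z),\mathbf e(z,x)\rangle\,\mathbf e(x,z).$$
Let $\mathcal K$ be the set of averages of $K_t$ over probability measures on $I_2$. A *rotation field* is a field $x\mapsto\Omega x$ with $\Omega$ skew-symmetric. Let $P_{\rm rot}$ be the $L^2$ projection onto these fields.

**Lemma 8.** *Let $\eta_0>0$. Let $\Pi$ be a product of $J$ operators of the form $(1-\eta)\mathrm{Id}+\eta K$, each with its own $\eta\in[\eta_0,1/2]$ and $K\in\mathcal K$. Then $\|\Pi v\|_\infty\le C_0\|v\|_\infty$, where $C_0=C_0(d,L)\ge1$. If $J\ge J_0(d,L,\eta_0)$, then $\|\Pi v-P_{\rm rot}v\|_\infty\le\|v\|_\infty/16$.*

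*Proof.* **Basic properties.** The operator $K_t$ is built from one application of $M_t$ and multiplications by coordinates. By (1) and (2), it gains half a derivative, is compact on $L^2$, and is norm continuous in $t\in I_2$. It is self-adjoint. For a uniform pair $(x,z)$ at distance $t$,
$$\|v\|_2^2\mp\langle v,K_tv\rangle=\frac{d-1}2\,\mathbb E\big(\langle v(x),\mathbf e(x,z)\rangle\pm\langle v(z),\mathbf e(z,x)\rangle\big)^2.\tag{5}$$
So its spectrum lies in $[-1,1]$, and it fixes the rotation fields.

**There are no other fixed fields.** Suppose $K_tv=v$. Then $v$ is smooth. For a unit-speed great circle $\gamma$, put $v_\gamma(u)=\langle v(\gamma(u)),\gamma'(u)\rangle$. By (5), $v_\gamma$ is $t$-periodic. As $0<t<\pi$, we obtain:

$(*)$ for every $\gamma$, the Fourier coefficients of $v_\gamma$ of orders $1$ and $2$ vanish.

First let $d=3$. Tangent fields decompose into the pairwise inequivalent irreducible $O(3)$-modules $\nabla\mathcal H_k$ and $x\times\nabla\mathcal H_k$, for $k\ge1$. Property $(*)$ is linear and invariant. So it holds on the whole of every module in which $v$ has a nonzero component.

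On the equator $x_3=0$, the field $\nabla P_k(x_1)$ gives $v_\gamma=\frac{d}{du}P_k(\cos u)$. The function $x_3P_k'(x_1)$ lies in $\mathcal H_k$, and the field $x\times\nabla(x_3P_k'(x_1))$ gives $v_\gamma=\pm P_k'(\cos u)$. Here $P_k=C_k^{1/2}$ and $P_k'=C_{k-1}^{3/2}$. For $l\ge1$, $C_l^\lambda(\cos u)$ has a nonzero coefficient of order $1$ or $2$ (Appendix E). Thus only $x\times\nabla\mathcal H_1$ can occur, and this module consists of rotation fields.

For general $d$, apply this to the tangential part of $v$ on each great 2-sphere. Every $v_\gamma$ is then constant. This is Killing's equation, so $v$ is a rotation field.

**Contraction.** By compactness and continuity, $\langle v,Kv\rangle\le(1-c)\|v\|_2^2$ whenever $P_{\rm rot}v=0$ and $K\in\mathcal K$. On such fields each factor of $\Pi$ has $L^2$ operator norm at most $1-c\eta_0$.

Each $K\in\mathcal K$ has norm at most $d-1$ on $L^\infty$. By Sobolev embedding, a product of $d$ or more of them maps $L^2$ to $L^\infty$ with norm at most $C$. Expanding $\Pi$ therefore gives
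$$\|\Pi v\|_\infty\le C\|v\|_2+C\,\mathbb P\big(\mathrm{Bin}(J,\eta_0)<d\big)\|v\|_\infty.$$
This proves the first claim. For the second, start from $v-P_{\rm rot}v$. The first half of the factors makes its $L^2$ norm small and keeps its supremum norm bounded. Then apply the display to the second half. ∎

## Appendix C. Proof of the rate of convergence

We analyze one of the three runs. The *past* $\mathcal P$ consists of the positions of the used vertices, the edges among them, and their randomization variables. The *record* of an unused vertex consists of its position, its edges to used vertices, and its own randomization variables. Given $\mathcal P$, the records are i.i.d., with uniform positions. Given also the records, the edges between unused vertices are independent with their original Bernoulli laws.

Call the estimates *admissible* if each $Z_i$ is the same function of $\mathcal P$ and of the record of $i$. Algorithm 1 produces admissible estimates, and Algorithm 2 preserves admissibility.

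### C.1 Initialization without an eigenvalue gap

**Proposition 9.** *There are $\zeta>0$, $0<c_1\le1/3$ and a $\mathcal P$-measurable orthogonal matrix $O$ such that $\max_{i\notin B_0}\theta(Z_i,OX_i)\le N^{-c_1}$ with probability tending to one as $N\to\infty$. This is uniform over $f\in\mathcal B_s(L)$ and $1/L\le s\le1$.*

*Proof.* **An auxiliary kernel with a gap.** Formula (1) bounds $P_k(\cos t)$ for all $k\ge3$ by $1-\frac32\frac{d-2}{d-1}t^2+O(t^4)$. Also $P_2(\cos t)=1-\frac d{d-1}\sin^2t$. So there is $t_0\in(0,1)$ such that $P_k(\cos t)\le1-\frac23t^2$ for all $k\ge2$ and $t\le t_0$.

The kernel $\int W(x,z)W(z,y)\,d\sigma(z)$ equals $\Xi(\theta(x,y))$, where $\Xi(t)=\sum_k(\lambda_k^*)^2d_kP_k(\cos t)$. By (O), $\lambda_k^*\ne0$ for some odd $k$. Hence $\Xi(t)<\Xi(0)$ on $(0,\pi]$. The links satisfying (O) and $\omega_{[0,2\pi]}(u)\le Lu^{1/L}$ for $u\le1$ form a compact subset of $L^2$. The map $F\mapsto\Xi$ is continuous into $C[0,\pi]$. We can therefore fix $\zeta>0$ so that
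$$g=(\Xi-\Xi(0)+\zeta)_+$$
is supported in $[0,t_0]$ for all these links. By compactness again, $\int g\,t^2p\ge c$. Since $\cos t\ge1-t^2/2$, the eigenvalues $\mu_k$ of the kernel $g$ satisfy
$$\mu_0-\mu_1\ge c,\qquad\mu_1-\sup_{k\ge2}\mu_k\ge c,\qquad\mu_1\ge c.\tag{6}$$

**Estimating $g$.** Let $W_0=(F(\theta_{jl}))_{j,l\in B_0}$ with zero diagonal, let $E=A_{B_0}/\rho-W_0$, and let $R=\lceil\sqrt N\rceil$. Apply Jackson's theorem with degree $cR^{1/(d-1)}$. It gives a matrix $W'$ of rank at most $R$ with $\mathbb E\|W'-W_0\|_F^2\le Cm^2N^{-c}$. Before clipping, optimality of $\hat W$ gives
$$\|\hat W-W_0\|_F^2\le\|W'-W_0\|_F^2+2\sqrt{2R}\,\|E\|_{op}\|\hat W-W'\|_F .$$
Moreover $\mathbb E\|E\|_{op}\le C\sqrt{m/\rho}$ by [4]. So $\|\hat W-W_0\|_F\le mN^{-c}$ with probability tending to one. The bounds below hold in the same sense.

By Hoeffding's inequality, $m^{-1}\sum_lF(\theta_{il})F(\theta_{lj})=\Xi(\theta_{ij})+O(N^{-1/2})$ for all $i,j$. By Bernstein's inequality, $m^{-1}\sum_l(A_{il}/\rho-F(\theta_{il}))\hat W_{lj}=O(N^{-1/2})$ for all $i\notin B_0$ and $j\in B_0$. With Cauchy–Schwarz this gives
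$$\frac1{m^2}\sum_{j,l\in B_0}\big(\hat g_{jl}-g(\theta_{jl})\big)^2+\max_{i\notin B_0}\frac1m\sum_{j\in B_0}\big(\hat g_{ij}-g(\theta_{ij})\big)^2\le N^{-c}.\tag{7}$$

**Eigenvectors.** By compactness, $g$ is uniformly within any prescribed constant of a polynomial in $\cos t$ of bounded degree. For such a polynomial, the normalized kernel matrix has eigenvalues converging to those of the operator, by the law of large numbers. Apply Weyl's inequality with (6) and (7). Eigenvalues $2,\dots,d+1$ of $\hat g/m$ tend to $\mu_1$, and the others stay at distance at least $c$ from it.

Let $\mathbf X$ have rows $X_j$, $j\in B_0$. By Hoeffding's inequality, $m^{-1}\sum_{j\in B_0}g(\theta_{ij})X_j=\mu_1X_i+O(N^{-1/2})$ for every $i$, and $\frac dm\mathbf X^\top\mathbf X=\mathrm{Id}+O(N^{-1/2})$. Hence $\|(\hat g/m-\mu_1)\mathbf X\|_F\le CN^{-c}\sqrt m$. By the gap, a bound of the same order holds for $\|(\mathrm{Id}-\hat V\hat V^\top)\mathbf X\|_F$.

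Let $O$ be the orthogonal polar factor of $\hat V^\top\mathbf X$. Then $\sqrt{m/d}\,\hat V_j-OX_j$ is $O(N^{-c})$ in root mean square. By (7),
$$\frac1m\sum_{j\in B_0}\hat g_{ij}\sqrt{m/d}\,\hat V_j=\mu_1OX_i+O(N^{-c})$$
uniformly over $i\notin B_0$. The claim follows because $\mu_1\ge c$. ∎

### C.2 Linearization of the score

Let $X$ be uniform and $\theta(X,Z)\le\delta$. Let $v(X)$ be the conditional mean, given $X$, of the component of $Z-X$ tangent at $X$. Fix $x,y$ with $\theta(x,y)\le\delta$, and let $\varepsilon$ be the component of $y-x$ tangent at $x$. Write $\theta=\theta(x,X)$ and $t=\theta(y,Z)$.

**Lemma 10.** *Assume (R), $b\le c$, $0\le\Phi\le2$ and $\kappa:=\|\Phi-F\|_{L^2(I_2)}+\delta^s\le b^s$. Then $G,w,H$ vanish outside the $b$-neighborhood of $I_1$, and the following hold.*

*(a) $|G(t)|+|H(t)|$ is at most $C/b$ and has second moment at most $C\|\beta\|_2^2$.*

*(b) $\|FG-H\|_1\le Cb^s\|\beta\|_2$.*

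*(c) With an error at most $C\delta\|\beta\|_2(\kappa/b+b^s)$,*
$$\mathbb E\big[(F(\theta)G(t)-H(t))\,\mathbf e(y,Z)\big]\approx-\frac1{d-1}\int\big(\varepsilon-K_uv(x)\big)w(u)p(u)\,du.$$

*Proof.* We have $\delta\le b$ and $|\beta|\le C/b$. By Lemma 6(a), $\|\beta\|_2\le Cb^{s-1}$. Write $H=\int_{I_1}\beta(\xi)H_\xi\,d\xi$, where
$$H_\xi(z)=\int_{-\infty}^z\big(\Phi(u)\phi_b'(u-\xi)+\beta(\xi)\phi_b(u-\xi)\big)du.$$
Since $\phi_b'$ is odd, the integrand has total integral zero. Thus $H_\xi$ is supported in $[\xi-b,\xi+b]$, and $|H_\xi|\le C/b$.

Put $\beta^*(z)=b^{-1}\int_{|\xi-z|\le3b}|\beta|$, so that $\|\beta^*\|_2\le6\|\beta\|_2$. As $|t-\theta|\le2b$, we have $|G(t)|+|H(t)|\le C\beta^*(\theta)$. This proves (a).

For $|z-\xi|\le b$,
$$F(z)\phi_b(z-\xi)-H_\xi(z)=\int_{\xi-b}^z\big((F(z)-\Phi(u))\phi_b'(u-\xi)-\beta(\xi)\phi_b(u-\xi)\big)du.$$
So on the $b$-neighborhood of $I_1$,
$$|FG-H|(z)\le\frac{\beta^*(z)}b\int_{|u-z|\le2b}|F(z)-\Phi(u)|\,du+\int_{|\xi-z|\le b}\beta^2.$$
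Integrate and use (R). This gives $\|FG-H\|_1\le Cb^s\|\beta\|_2+2b\|\beta\|_2^2$, which proves (b).

For (c), the definition of $H$ gives the exact identity
$$F(\theta)G(t)-H(t)=(FG-H)(\theta)-(t-\theta)w(\theta)+\mathcal R,$$
$$\mathcal R=\int_\theta^t\big((F(\theta)-\Phi(u))G'(u)-w(u)+w(\theta)\big)du.$$
Take absolute values and enlarge the range to $|u-\theta|\le2\delta$. The result depends only on $\theta$, whose density is bounded. Hence
$$\mathbb E|\mathcal R|\le C\delta\big(\kappa\|G'\|_2+\delta\|w'\|_1\big)\le C\delta\|\beta\|_2\,\kappa/b.$$
Here we used $\|G'\|_2\le2\|\beta\|_2/b$, $\|w'\|_1\le2\|\beta\|_2^2/b$ and $\delta\|\beta\|_2\le C\delta^s\le C\kappa$.

All terms vanish unless $\theta\in I_2$. In that range $\mathbf e(y,Z)=\mathbf e(x,X)+O(\delta)$ and
$$t-\theta=\langle\varepsilon,\mathbf e(x,X)\rangle+\langle Z-X,\mathbf e(X,x)\rangle+O(\delta^2).$$
Given $\theta$, the vector $\mathbf e(x,X)$ is uniform on the unit sphere of the tangent space at $x$. So the term $(FG-H)(\theta)$ contributes $O(\delta\|FG-H\|_1)$. The term $-(t-\theta)w(\theta)$ contributes the stated integral, up to $O(\delta^2\|\beta\|_2^2)$. Both errors are within the claimed bound. ∎

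### C.3 Analysis of one step

Let $\varepsilon_i$ be the component of $Z_i-X_i$ tangent at $X_i$, and let $v(x)=\mathbb E[\varepsilon_i\mid X_i=x,\mathcal P]$.

**Proposition 11.** *There are $a,c_0,\eta_0,C$, depending on $(d,L)$, with the following property. Let $f\in\mathcal F_s(L)$ and*
$$\nu\ge C,\qquad\delta\ge\nu^ar_n,\qquad\delta\vee h_*\le\nu^{-a}.$$
*Suppose the estimates are admissible and $\theta(X_i,Z_i)\le\delta/2$ almost surely. Then there are $\eta\in[\eta_0,1/2]$ and $K\in\mathcal K$, determined by the past after the step, such that with conditional probability at least $1-C/\nu$ every remaining vertex satisfies*
$$\big|Z_i^+-X_i-(1-\eta)\varepsilon_i-\eta Kv(X_i)\big|\le C\delta/\nu.\tag{8}$$

*Proof.* Condition on $\mathcal P$. Write $x\preceq y$ if $x\le\nu^Cy$ with $C$ independent of $a$. We choose $a$ last, large enough to absorb these factors.

The randomization changes $\varepsilon_i$ and $v$ by at most $\delta/\nu$, so we may use their new values. After it, $\theta(X_i,Z_i)\le\delta$. The density of $Z_i$ is at most the ratio of the volumes of caps of radii $\delta$ and $\delta/\nu$, hence at most $Q=C\nu^{d-1}$. In particular, $\theta(y,Z_j)$ has density $\preceq1$ for every fixed $y$.

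Normalization contributes only $O(\delta^2)$ to (8). So it suffices to prove
$$\big|\tau S_i+\eta(\varepsilon_i-Kv(X_i))\big|\le C\delta/\nu,\qquad\eta=\frac{\tau\int wp}{d-1},\qquad K=\frac{\int K_uw(u)p(u)\,du}{\int wp}.\tag{9}$$
For the coincidence step, $w$ is defined below. In both cases $\int wp\asymp\|\beta\|_2^2$.

**The histogram.** By rotation invariance the distances $\theta_{jl}$ are pairwise independent. Also $|t_{jl}-\theta_{jl}|\le2h$. By Chebyshev's inequality, a given bin holds at least $cm^2h$ pairs, except with probability $C/(m^2h)$.

Take such a bin, with center $z$, and condition on all records. The average over the bin has variance at most $C/(m^2\rho h)$. The squared distance from its mean to $F_h(z)$ is at most $C(m^2h)^{-1}\sum(F(\theta_{jl})-F_h(z))^2$, where the sum is over the pairs in the bin. Sum over bins. Apply Lemma 6(b) once to $\theta_{jl}$ and once to a uniform point of $I_2$. This gives
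$$\mathbb E\|\bar F-F\|_{L^2(I_2)}^2\le C\Big(h^{2s}+\frac1{m^2\rho h}\Big)\le C\nu^2h^{2s}.\tag{10}$$
So $\|\bar F-F\|_{L^2(I_2)}\le\nu^2h^s$, except with probability $C\nu^{-2}$. On the exceptional event, take $\eta=1/2$ and any fixed $K$. From now on we condition on a histogram satisfying the bound.

**The regression step.** Here $\kappa\le2b^s/\nu$ and $b\le1/\nu$. Since $\|\beta-F_b'\|_{L^2(I_1)}\le2\kappa/b$, Lemma 6 gives $\|\beta\|_2\asymp b^{s-1}$. Thus $\tau\asymp b^{2-2s}$ and $\eta=1/2$. By Lemma 10(c), the mean of $\tau S_i$ given $(X_i,Z_i)$ satisfies (9), with error $C\delta(\kappa b^{-s}+b)\le C\delta/\nu$.

Apply Lemma 10(a) and Bernstein's inequality. With probability at least $1-n^{-2}$, $\tau S_i$ differs from this mean by at most
$$C\tau\Big(\|\beta\|_2\sqrt{\frac\nu N}+\frac\nu{bN}\Big)\preceq\frac{h^{1-s}}{\sqrt N},$$
where we used $Nh^{2s}\ge1$. If $h=\delta$, the right side is at most $\nu^{-sa}\delta$, by the first term of (3). If $h=h_*>\delta$, then $s\ge1/4$, and it is at most $\nu^{-a}\delta$ by the second term. A union bound over $i$ proves (9).

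**The coincidence step.** Now $s<1/4$ and $\delta<h=h_*$. Put $\varsigma^2=(n^3\rho^2\delta^3)^{-1}$. From $\delta\ge\nu^ar_n$ and $n^2\rho h_*^{2s+1}=1$ we get
$$\varsigma^2\log n\le\nu^{-a}\delta^{4s-2},\qquad n\delta\le nh_*\le\frac1{N\delta^{2s}}\le\nu^{-2sa},\qquad\frac{h_*^{2s}}{\delta^2}\le n\rho\,\varsigma^2.\tag{11}$$
An error $T=\delta/(\tau\nu)$ in $S_i$ is acceptable, and $1/T\preceq\delta^{1-2s}$.

*(i) The mean of $\hat G$.* Let
$$\tilde F(u)=\frac{p_Z(u)}{p(u)}\,\mathbb E[F(\theta_{jl})\mid t_{jl}=u].$$
By Lemmas 6(b) and 7(a), $0\le\tilde F\le2$ on $I_2$, and $\|\tilde F-F\|_{L^2(I_2)}\le C\delta^s+CQ\sqrt\delta\le C\delta^s$. Define $\beta,G,w,H$ by (4) with $\Phi=\tilde F$. Then $\mathbb E\hat G=G$ and $\kappa\le C\nu^{-3}b^s$. As before, $\|\beta\|_2\asymp b^{s-1}$, with constants independent of $\nu$. So $c_0$ and $\eta_0$ can be fixed to ensure $\eta\in[\eta_0,1/2]$.

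*(ii) The mean of $S_i$.* Given $(X_i,Z_i)=(x,y)$, and in the notation of C.2, this mean is
$$\mathbb E\big[(F(\theta)G(t)-H(t))\mathbf e(y,Z)\big]+\mathbb E\big[\Gamma(t)\mathbf e(y,Z)\big],\qquad\Gamma=H-\bar FG.$$
By Lemma 10(c), the first term gives (9) as before. By Lemma 10(b), $\|\Gamma\|_1\preceq h_*^s\delta^{s-1}$. By Lemma 7(b), the second term, evaluated at $y=Z_i$, has second moment $\preceq h_*^{2s}\delta^{2s-1}$. It therefore exceeds $T$ with probability
$$\preceq h_*^{2s}\delta^{1-2s}\le h_*\le\nu^{-2sa}/n.$$

*(iii) Fluctuations due to $B_3\times B_4$.* For a function $\Lambda$, put $\mathcal U(\Lambda)=(m^2\rho)^{-1}\sum_{B_3\times B_4}A_{jl}\Lambda(t_{jl})$. The Hoeffding decomposition writes $\mathcal U-\mathbb E\,\mathcal U$ as a sum of three parts. Two are averages of $m$ independent centered terms of size $\preceq\|\Lambda\|_1$. The third is an average of $m^2$ orthogonal terms, and has variance $\preceq\|\Lambda\|_2^2/(n^2\rho)$.

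The mean of $S_i$ given $(x,y)$ and $\hat G$ equals $\mathcal U(\Lambda)$, with
$$\Lambda(u)=\mathbb E\big[(F(\theta)-\bar F(t))\,\psi(t,u)\,\mathbf e(y,Z)\big].$$
Use Cauchy–Schwarz and $\mathbb P(|t-u|\le2b)\preceq b$. Then insert $F_\delta(t)$ and use Lemma 6. This gives
$$\|\Lambda\|_2^2\preceq\delta^{-2}\,\mathbb E\big[(F(\theta)-\bar F(t))^2\mathbf 1_{t\in I_2}\big]\preceq h_*^{2s}\delta^{-2}\le n\rho\,\varsigma^2.$$
By Hoeffding's inequality, the first two parts are $\preceq\varsigma\sqrt{\log n}$ with probability at least $1-n^{-2}$. By (11) they are then at most $T$. The third part has variance $\preceq\varsigma^2/n$, so it exceeds $T$ with probability $\preceq\nu^{-a}/n$.

*(iv) The size of $\hat G$.* Apply the same decomposition to $\hat G(z)=\mathcal U(\psi(z,\cdot))$. With (11), it gives
$$\mathbb E\|\hat G\|_2^2\preceq\delta^{2s-2}+\frac1{n\delta^2}+\frac1{n^2\rho\delta^3}\le3n\rho\,\varsigma^2.$$
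So $\|\hat G\|_2^2\preceq n\rho\varsigma^2$ with probability at least $1-1/\nu$.

Next fix an interval of length $6b$. For $l\in B_4$, count the $j\in B_3$ such that $A_{jl}=1$ and $t_{jl}$ lies in the interval. Given the record of $l$, this count is binomial with mean $\preceq n\rho\delta\le1$. So all the counts are $\preceq\log n$, with probability at least $1-n^{-6}$.

Given the records of $B_3$, the counts are independent, with total mean $\preceq n^2\rho\delta$. Bernstein's inequality for the truncated counts shows that their sum is $\preceq n^2\rho\delta+\log^2n$, with probability at least $1-2n^{-6}$. A union bound over a grid of $O(1/\delta)=O(n^3)$ intervals gives
$$\|\hat G\|_\infty\preceq\frac1\delta+\frac{\log^2n}{n^2\rho\delta^2}.$$

*(v) Fluctuations due to $B_5$.* Given such a $\hat G$ and $(x,y)$, the summands of $S_i$ are i.i.d. Their second moment is $\preceq\|\hat G\|_2^2/\rho\preceq n\varsigma^2$, and their size is at most $\|\hat G\|_\infty/\rho$. Apply Bernstein's inequality and (11). With probability at least $1-n^{-2}$, $S_i$ differs from its conditional mean by
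$$\preceq\varsigma\sqrt{\log n}+\frac{\|\hat G\|_\infty}N\preceq\delta^{2s-1}\big(\nu^{-a/2}+\nu^{-2sa}+\nu^{-a}\delta^{2s}\log^2n\big).$$
Since $\delta\le1/n$, the deviation is at most $T$ for large $a$.

For large $a$, the failure probabilities in (ii), (iii) and (v) are at most $C/(n\nu)$ for each vertex. A union bound proves (9). ∎

### C.4 Proof of Theorem 2

We analyze a corrected run, in which the error bounds hold surely. After Algorithm 1, replace any $Z_i$ that violates the bound of Proposition 9 by $OX_i$. After each step, replace any $Z_i^+$ that violates (8) by the unit vector along $X_i+(1-\eta)\varepsilon_i+\eta Kv(X_i)$, which satisfies (8). A correction depends only on the past and on the record of $i$, so admissibility is preserved. If no correction occurs, the two runs agree.

Fix the constants in the following order.

- Let $C_1=8C_0+16$.
- Take $J\ge J_0$ with $(1-\eta_0)^J\le1/32$.
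- Take $\nu_0$ so large that $\chi=CC_1/\nu_0$ satisfies $(C_0+2)J\chi\le1/8$, where $C$ is the constant in (8). Enlarge it so that the steps use at most $n/7$ vertices and have total failure probability at most $\alpha/6$. This is possible because $\sum\ell^{-2}<\infty$.
- Let $C_2=\sup_\ell2^{-\ell}\nu_\ell^a$.

Then $\delta_\ell\ge\nu_\ell^ar_n$. We have $N^{-L}\le r_n\le N^{-1/2}$ and $h_*\le N^{-1/3}$. So for large $N$, we have $\ell_0\le C\log N$ and $\delta_\ell\vee h_*\le2C_1N^{-c_1}\le\nu_\ell^{-a}$ for all $\ell\le\ell_0$.

We claim that at the start of round $\ell$ there is a past-measurable orthogonal matrix $O$ with $\theta(Z_i,OX_i)\le\delta':=\delta_\ell/C_1$. This holds for $\ell=\ell_0$. Assume it for $\ell$, and rename $OX_i$ as $X_i$. The conditional law of the positions is unchanged.

Let $\varepsilon_i^{(k)}$ and $v^{(k)}$ be the error and its mean field after $k$ steps of the round. As long as the angular errors are at most $\delta_\ell/2$, (8) gives
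$$\varepsilon_i^{(k+1)}=(1-\eta^{(k)})\varepsilon_i^{(k)}+\eta^{(k)}K^{(k)}v^{(k)}(X_i)+\text{a term of size at most }\chi\delta'.$$
Take expectations given $X_i$ and the new past. The old record of $i$ is conditionally independent of the new batches. So $v^{(k+1)}$ is within $\chi\delta'$ of $((1-\eta^{(k)})\mathrm{Id}+\eta^{(k)}K^{(k)})v^{(k)}$. Lemma 8 and subtraction then give
$$\|v^{(k)}\|_\infty\le C_0(1+k\chi)\delta',\qquad|\varepsilon_i^{(k)}-v^{(k)}(X_i)|\le2\big((1-\eta_0)^k+k\chi\big)\delta'.$$
Thus $\theta(X_i,Z_i)\le2|\varepsilon_i^{(k)}|\le(4C_0+8)\delta'=\delta_\ell/2$. By induction, Proposition 11 applies throughout the round.

Write $P_{\rm rot}v^{(0)}(x)=\Omega x$, so that $\|\Omega\|_{op}\le C\delta'$. By Lemma 8,
$$|\varepsilon_i^{(J)}-\Omega X_i|\le\Big(\frac1{16}+C_0J\chi+2(1-\eta_0)^J+2J\chi\Big)\delta'\le\frac{\delta'}4 .$$
Hence $\theta(Z_i,e^\Omega X_i)\le\delta'/4+C\delta'^2\le\delta'/2$. This is the claim for $\ell-1$.

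After round $1$, all unused vertices are within $Cr_n$ of their positions, up to one orthogonal map. Each of the three runs needs a correction with probability at most $\alpha/3$. ∎

### C.5 Upper bounds in Proposition 4

If $f$ is known, use only regression steps, with $\bar F=F$ and $h=\delta$. Their analysis then needs only $\delta\ge\nu^aN^{-1/(2s)}$. So C.4 applies with $N^{-1/(2s)}$ in place of $r_n$.

For $\mathcal B_s(L)$, use only regression steps, with $b=\nu^{-1/s}$ and with $N^{-1/2}$ in place of $r_n$. Then $\kappa\le2\nu^{2-sa}\le b/\nu$. By Lemma 6(c), $\|\beta\|_2\ge c$. The error in Lemma 10(c), multiplied by $\tau\asymp\|\beta\|_2^{-2}$, is at most $C\delta/\nu$. The fluctuation is $\preceq N^{-1/2}\le\nu^{-a}\delta$. So (9) holds, and C.4 applies. ∎

### C.6 Proof of Proposition 5

In each run, reserve three further batches of size $\lceil n/100\rceil$. The statements below hold with probability tending to one.

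The edge density in the first batch has mean $\rho\int Fp$, which lies in $[c\rho,\rho]$ by (O). It concentrates because the edges are pairwise independent. A constant multiple of it, capped at $1$, gives $\rho\le\hat\rho\le C\rho$. The model with parameters $(\hat\rho,\,f\rho/\hat\rho)$ is the same model, and its link lies in $\mathcal F_s(CL)$. We may thus assume that $\rho$ is known.

The constants in C.1 can be chosen uniformly over $3\le d\le L$. With $c$ as in (6), $d$ is the number of eigenvalues of $\hat g/m$ within $c/2$ of the second largest.

Algorithm 1 does not use $s$. After running it, form $\bar F$ from the other two batches with $h=N^{-c_1}\ge h_*$, and take $b=\sqrt h$. By (10) and Lemma 6, $\|\beta\|_2\asymp b^{s-1}$. Let $\hat s$ be the projection of $1+\log\|\beta\|_2/\log b$ onto $[1/L,1]$. Then $|\hat s-s|\le C/\log N$.

It follows that (R) and (E) hold with exponent $\hat s$, and larger constants, at all scales $u\ge N^{-L}$. These are the only scales used in C.2–C.4. So the refinement run with $\hat s$ has error at most $Cr_n(\hat s)$.

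Finally, $s\mapsto\log r_n(s)$ is $C\log N$-Lipschitz on $[1/L,1]$. This is clear from (3) if $n\le N^{2L}$. Otherwise $r_n(s)=N^{-1/(2s)}$ on the whole interval. Hence $r_n(\hat s)\le Cr_n(s)$. ∎

## Appendix D. Proof of the lower bounds

In this appendix, constants depend on $(d,s)$.

### D.1 A random link

Let $s<1$, let $Q$ be a large integer, and put $u_k=Q^{-k}$. At level $k\ge1$, cut $[1,2]$ into *cells* of length $u_k$. Give all cells independent uniform signs, and let $\xi_k(t)$ be the sign of the level-$k$ cell containing $t$. For $t\in[0,\pi]$ put
$$F(t)=\frac12+\frac{\cos t}4+\frac{\mathbf 1_{[1,2]}(t)}{16}\sum_{k\ge1}u_k^s\,\xi_k(t)\sin(2\pi t/u_k).\tag{12}$$
For $s=1$, omit the sum; the resulting link clearly lies in $\mathcal F_1(L_0)$.

For $s<1$ and large $Q$, we have $3/16\le F\le13/16$. The $k$-th summand is bounded by $u_k^s$ and is $2\pi u_k^{s-1}$-Lipschitz. So $F$ is $s$-Hölder, which gives (R). On $[1/2,1]$ we have $F(t)-F(\pi-t)=\frac12\cos t$, which gives (O).

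For (E), shift by $u_k/2$ and restrict to the first halves of the level-$k$ cells. The increment of the $k$-th summand has $L^2$ norm $u_k^s$ there. The other summands and the cosine contribute at most $C'(Q^{-s}+Q^{s-1})u_k^s$ for large $Q$, with $C'$ absolute. So $\omega_{I_0}(u_k/2)\ge cu_k^s$, and (E) follows by monotonicity. Thus every link (12) lies in $\mathcal F_s(L_0)$.

### D.2 Reduction to moving one point

Let $Y_1,\dots,Y_n$ be independent and uniform. Independently for each $i$, let $Y_i'$ be uniform at a small distance $\epsilon$ from $Y_i$. Under hypothesis $i$, the latent configuration is $Y$ with $Y_i$ replaced by $Y_i'$. Under hypothesis $0$ it is $Y$. Each of these configurations is an i.i.d. uniform sample.

Let $\mathbb P_i$ be the law of $A$ given $(Y,Y')$ under hypothesis $i$, averaged over the link. Put $\mathcal D=\mathbb E\,\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$.

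For a given $i$, the events $|\theta(Y_i',Y_j)-\theta(Y_i,Y_j)|\ge\epsilon/2$ are conditionally independent over $j\neq i$, and each has probability at least $c$. With probability tending to one, every $i$ has two such indices $j$. The distance matrices of hypotheses $1,\dots,n$ are then $\epsilon/2$-separated in the maximum norm. So an estimator with error below $\epsilon/4$ identifies the hypothesis from $(A,Y,Y')$.

By Fano's inequality, if $\mathcal D\le\frac14\log n$, every estimator has error at least $\epsilon/4$ with probability at least $1/2$, for some link (12).

Revealing the link can only increase the divergence. The divergence between Bernoulli laws with means $\rho z$ and $\rho z'$, for $z,z'\in[3/16,13/16]$, is at most $C\rho(z-z')^2$. Hence
$$\mathcal D\le Cn\rho\,\epsilon^{2s}.\tag{13}$$
This gives the lower bound $cN^{-1/(2s)}$, even for a known link. The link (12) with $s=1$ belongs to every $\mathcal B_s(L_0)$. So Proposition 4 is proved. Theorem 3 is also proved whenever $r_n=N^{-1/(2s)}$.

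### D.3 The divergence for an unknown link

Let $s<1$ and $\epsilon\le h_*$. We show that
$$\mathcal D\le C(\epsilon/h_*)^{2s}+Cn\rho\,\Sigma^2,\qquad\Sigma=\sum_{k\ge0}u_k^s\min\Big(1,\frac\epsilon{u_k}\Big)\min\Big(1,\frac{u_k}{h_*}\Big)^{s+1/2}.\tag{14}$$

Let $k_*$ be the least $k\ge1$ with $u_k\le h_*$, and call the cells of that level *blocks*. For $j\ge2$, put $\theta_j=\theta(Y_1,Y_j)$ and $\theta_j'=\theta(Y_1',Y_j)$. Say that $j$ *touches* the blocks containing $\theta_j$ or $\theta_j'$. Call $j$ *crowded* if $|\theta_j-\theta_l|\le3h_*$ for some other $l$. This has probability at most $Cnh_*$. A block touched by an uncrowded index is touched by no other index.

Let $\mathcal I$ consist of the following data:

- the points $(Y,Y')$ and all edges not incident to vertex $1$;
- all signs of levels below $k_*$;
- all signs inside blocks touched by crowded indices.

These data have the same law under hypotheses $0$ and $1$. The likelihood of each edge involves unrevealed signs from at most one block. So the blocks remain independent given $\mathcal I$. The variables $A_{1j}$ are therefore conditionally independent under both hypotheses. Their means are $\rho\hat F(\theta_j)$ and $\rho\hat F(\theta_j')$ respectively, where $\hat F=\mathbb E[F\mid\mathcal I]$. Consequently
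$$\mathcal D\le C\rho\sum_{j\ge2}\mathbb E\big(\hat F(\theta_j)-\hat F(\theta_j')\big)^2.$$
The function $\hat F$ is $s$-Hölder. So the crowded indices contribute at most $Cn^2\rho h_*\epsilon^{2s}=C(\epsilon/h_*)^{2s}$.

The function $\hat F$ has the form (12), with $\hat\xi_k=\mathbb E[\xi_k\mid\mathcal I]$ in place of $\xi_k$. Set $\hat\xi_k=0$ outside $[1,2]$. The summands vanish at cell endpoints. So the level-$k$ increment between $\theta_j$ and $\theta_j'$ is at most
$$Cu_k^s\min(1,\epsilon/u_k)\big(|\hat\xi_k(\theta_j)|+|\hat\xi_k(\theta_j')|\big).\tag{15}$$

Fix the points and an unrevealed cell $D$ of level $k$, with sign $\xi$. Let $n_D$ be the number of pairs among $Y_2,\dots,Y_n$ whose distance lies in $D$. Revealing all other signs can only increase $\mathbb E\hat\xi^2$. Given those signs, let $\pi_\pm$ be the laws of the edges not incident to vertex $1$ when $\xi=\pm1$. The second moment of the posterior mean of $\xi$ is then
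$$\sum\frac{(\pi_+-\pi_-)^2}{2(\pi_++\pi_-)}\le\sum\big(\sqrt{\pi_+}-\sqrt{\pi_-}\big)^2\le C\rho\,u_k^{2s}\,n_D,$$
by subadditivity of the squared Hellinger distance.

Each of $\theta_j$ and $\theta_j'$ is independent of $(Y_2,\dots,Y_n)$, because $Y_1$ and $Y_1'$ are uniform. So the cell containing either of them has $\mathbb En_D\le Cn^2u_k$. Therefore
$$\mathbb E\big[\hat\xi_k(\theta_j)^2\,\mathbf 1_{j\text{ uncrowded}}\big]\le C\min(1,n^2\rho u_k^{2s+1})=C\min(1,u_k/h_*)^{2s+1},$$
and likewise for $\theta_j'$. For $k<k_*$ this bound is trivial. Insert it in (15) and use Minkowski's inequality. The cosine is covered by the term $k=0$ of $\Sigma$. This proves (14).

### D.4 Proof of Theorem 3

The terms of $\Sigma$ are
$$\epsilon u_k^{s-1}\quad(u_k>h_*),\qquad\epsilon u_k^{2s-1/2}h_*^{-s-1/2}\quad(\epsilon<u_k\le h_*),\qquad u_k^{2s+1/2}h_*^{-s-1/2}\quad(u_k\le\epsilon).$$
Summing the three geometric progressions gives
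$$\Sigma^2\le\begin{cases}C\epsilon^2h_*^{2s-2},&1/4<s<1,\\ C\epsilon^2h_*^{-3/2}\log^2(eh_*/\epsilon),&s=1/4,\\ Cn^2\rho\,\epsilon^{4s+1},&s<1/4.\end{cases}$$
It remains to treat the case where the second term of (3) is the larger, so that $r_n\le h_*$. Take $\epsilon=cr_n$, or $\epsilon=cr_n/\log n$ if $s=1/4$. For small $c$, (14) gives $\mathcal D\le\frac14\log n$. The reduction in D.2 finishes the proof. ∎

**Remark (Frobenius loss).** Replace $N$ by $n\rho$ in the choice of $\epsilon$. Then (13) and (14) make $\mathcal D$ an arbitrarily small constant. With probability at least $c$, the values of $\langle X_1,X_j\rangle$ under hypotheses $0$ and $1$ differ by at least $c\epsilon$. By Le Cam's two-point bound, every off-diagonal entry of the Gram matrix has Bayes squared error at least $c\epsilon^2$. So the root mean square error has the same lower bound, up to logarithms. The upper bound carries over because the cosine is Lipschitz.

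## Appendix E. Useful results

**Gegenbauer polynomials** [24, §18.5 and §18.10]. With $U$ as in Section 2.3, $P_k(\cos t)=\mathbb E(\cos t+iU\sin t)^k$. For $\lambda>0$,
$$C_l^\lambda(\cos u)=\sum_{j=0}^l\frac{(\lambda)_j(\lambda)_{l-j}}{j!\,(l-j)!}\cos((l-2j)u),$$
and all these coefficients are positive.

**Jackson's theorem** [11, Ch. 7]. Let $F$ be even and $2\pi$-periodic, with values in $[0,1]$. Convolution with a Jackson kernel gives a polynomial in $\cos t$ of degree at most $k$, with values in $[0,1]$, that is within $C\omega_{[0,2\pi]}(1/k)$ of $F$ in $L^2$.

**Norm of a random matrix** [4, Cor. 3.12 and Rem. 3.13]. Let $Y$ be a symmetric $m\times m$ matrix with independent centered entries, bounded by $1$ and with variances at most $\rho$. Then $\mathbb E\|Y\|_{op}\le C(\sqrt{m\rho}+\sqrt{\log m})$.

**Bernstein's inequality.** Take $m$ independent vectors in $\mathbb R^d$, with norms at most $M$ and second moments at most $V$. With probability at least $1-2de^{-x}$, their average is within $C(\sqrt{Vx/m}+Mx/m)$ of its mean.

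**Fano's inequality.** Let $I$ be uniform on $\{1,\dots,n\}$, and let the data have law $\mathbb P_I$. For any law $\mathbb P_0$, every test $\hat I$ satisfies
$$\mathbb P(\hat I=I)\le\frac{n^{-1}\sum_i\mathrm{KL}(\mathbb P_i\|\mathbb P_0)+\log2}{\log n}.$$
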